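# The decision threshold of signed hypernetworks with proportional influence

Claude

*Autonomous unpublished manuscript*

**Abstract.** A community whose members interact in pairs and in larger groups stays in deadlock until its social effort reaches a threshold. We study this threshold when interactions may be antagonistic, for undirected weighted hypernetworks of any order with identical sigmoidal nonlinearities and proportional influence. We determine exactly how large the threshold can be under a given bound on the frustration. Suppose the cooperative model loses global stability before local stability, as it does whenever triads are present. Then the answer jumps at zero frustration, from the saddle-node value to an equal-area value, and the threshold obeys a Cheeger-type lower bound that is linear rather than quadratic. We also show that the largest eigenvalue of the pairwise interactions confines the threshold to an explicit interval. For rational parameters that make this interval bounded and nondegenerate, it is NP-hard to tell whether the threshold is close to its lower end or equal to its upper end. This gives the exact approximation ratio attainable in polynomial time, unless P = NP.

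## I. Introduction

Models with saturated interactions describe collective decision-making as a bifurcation [1], [2]. At low social effort $\pi$, all opinions decay to the origin, which represents deadlock. Nontrivial equilibria, which represent decisions, first appear at a *decision threshold* $\pi_d$. For pairwise networks this threshold is well understood, even with antagonistic ties. Fontan and Altafini [3] showed that it is the reciprocal of an eigenvalue, and bounded it in terms of the frustration, the distance from structural balance. They used this relation to explain the duration of government negotiations [4].

Group interactions [5] can make such transitions discontinuous [6]. Fontan and Zhang [7] extended the decision model to hypernetworks. For cooperative pairs and triads with proportional influence, they found that decisions appear at a saddle-node value $\pi_1^*$, while the origin stays locally stable up to a larger value $\pi_1$. They left antagonistic interactions and interactions of higher order for future work.

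This paper asks what replaces the eigenvalue and the frustration bound of [3] in that setting. We consider undirected weighted signed hypernetworks of any order, under the assumptions of identical nonlinearities and proportional influence used in [7].

The first answer concerns frustration, measured by a parameter $\beta\in[0,1]$. The supremum of $\pi_d$ over hypernetworks with $\beta\le\varepsilon$ is exactly $\pi_M/(1-\varepsilon)$, for every $\varepsilon\in(0,1)$. Here $\pi_M$ is an equal-area (Maxwell) value, which is in general not a bifurcation point of the cooperative model. When the cooperative model has $\pi_1^*<\pi_1$, we prove that $\pi_M>\pi_1^*$ and that

$$
\pi_1^*+C\beta\;\le\;\pi_d\;\le\;\frac{\pi_M}{1-\beta},
$$

with $C>0$ independent of the size and structure of the hypernetwork. In that case an arbitrarily small fraction of antagonistic weight can raise the threshold by a fixed amount. This cannot happen on graphs.

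The second answer is that no efficiently computable quantity can replace the eigenvalue, unless P = NP. For example, fix a rational ratio of triads to pairs, and let the pairs be cooperative and form a connected graph. It is then NP-hard to distinguish a community that is bistable on almost the whole interval $(\pi_1^*,\pi_1)$ of [7] from one in which the origin is globally asymptotically stable for all $\pi\le\pi_1$. We prove this in a form that covers every order and gives the exact approximation ratio for each rational value of the pairwise eigenvalue.

The proofs use ideas from several earlier works. For graphs, $\beta$ is within a factor of two of the signed Cheeger constant of [8], [9], for which the lower bound is quadratic. Our extremal hypernetworks adapt spatial coupling from coding theory, where saturation at a Maxwell value is a known phenomenon [10], [11]. The shift argument in Lemma 3 is a variant of that in [12]. Deciding stability is known to be NP-hard for general cubic vector fields [13], but that result does not concern this model or its approximation ratio. Our reduction builds on Håstad's test for parity constraints [14]. His theorem alone does not suffice, because a tiny coalition can sustain a decision even when most constraints are violated. We exclude such coalitions with null questions, a device of Feige and Kilian [15].

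Section II collects preliminaries and Section III presents the model. Section IV contains the results and their proofs. Section V gives numerical values, and Section VI concludes.

## II. Notation and Technical Preliminaries

### A. Notation

We write $\mathbf 1$ for the all-ones vector, $J=\mathbf 1\mathbf 1^T$, and $|x|$ for the Euclidean norm. For a set $e$ of indices, $s_e=\prod_{i\in e}s_i$. For $q\ge2$ and $r_1,\dots,r_q\ge0$,

$$
\sum_{i=1}^q r_i^q-q\prod_{i=1}^q r_i\;\ge\;\big(r_1^{q/2}-r_2^{q/2}\big)^2. \tag{1}
$$

To see this, replace $r_1^q$ and $r_2^q$ by their geometric mean and apply the inequality of arithmetic and geometric means.

### B. Linear algebra

Let $m\ge4$ be a power of two. Let $B$ be the Kronecker product of the Sylvester–Hadamard matrix of order $m/2$ with $\left[\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right]$. It is a symmetric $m\times m$ matrix with entries $\pm1$ and spectral norm $\sqrt{2m}$, and $B\mathbf 1=0$.

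A function $f:\{\pm1\}^R\to\mathbb R$ has a Fourier expansion $f(y)=\sum_S\hat f(S)y_S$, with $\|f\|_2^2:=\mathbb E f^2=\sum_S\hat f(S)^2$. Its odd part $(f(y)-f(-y))/2$ retains exactly the coefficients with $|S|$ odd.

### C. Signed hypernetworks

A signed hypernetwork $\mathcal G$ of order $h$ has agents $1,\dots,n$ and hyperedges $e$, which are sets of between $2$ and $h+1$ agents. Each hyperedge has a real weight $a_e$. It is cooperative if $a_e>0$ and antagonistic if $a_e<0$. A hyperedge of size $k+1$ is a $k$-interaction.

The degrees $\delta_i=\sum_{e\ni i}|a_e|$ are assumed positive. Put $\Delta=\operatorname{diag}(\delta_i)$ and $\|s\|^2=\sum_i\delta_is_i^2$. The hypernetwork is determined by the multilinear polynomial

$$
H(s)=\sum_{k=1}^hH_k(s),\qquad H_k(s)=\sum_{|e|=k+1}a_es_e .
$$

We have $2H_1(s)=s^TA^{(2)}s$, where $A^{(2)}$ is the pairwise adjacency matrix. Let $\lambda(\mathcal G)$ be the largest eigenvalue of $\Delta^{-1}A^{(2)}$. For $s\in[-1,1]^n$,

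$$
|\xi^T\nabla^2H(s)\xi|\le\sum_e|a_e|\sum_{i\ne j\in e}|\xi_i\xi_j|\le h\|\xi\|^2. \tag{2}
$$

### D. Projection games

A projection game consists of a rational probability distribution on pairs $(u,v)\in U\times V$, together with a map $\phi_{uv}:\{1,\dots,R\}\to\{1,\dots,L\}$ for each pair in its support. Its value is the maximum, over labelings $\ell$, of the probability that $\phi_{uv}(\ell(v))=\ell(u)$. We use two published theorems.

- **PCP theorem** [16], in the clause–variable form used in [14]. For some $\zeta_0>0$, it is NP-hard to distinguish games of value $1$ from games of value at most $1-\zeta_0$, with $L=2$ and $R=7$.
- **Parallel repetition theorem** [17]. If a game has value at most $1-\zeta_1<1$, then its $t$-fold product has value at most $(1-\zeta_2)^t$, where $\zeta_2>0$ depends only on $\zeta_1$, $L$ and $R$.

## III. Decision-making in Signed Hypernetworked Systems

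The opinion $x_i$ of agent $i$ evolves according to

$$
\dot x_i=-\delta_ix_i+\pi\sum_{e\ni i}a_e\prod_{j\in e\setminus\{i\}}\psi(x_j), \tag{3}
$$

where $\pi>0$ is the social effort. In compact form, $\dot x=-\Delta x+\pi\nabla H(\psi(x))$.

**Assumption 1 (Nonlinearity).** The function $\psi$ is $C^2$, odd, and strictly concave on $(0,\infty)$. Moreover $\psi'>0$, $\psi'(0)=1$, and $\psi(t)\to1$ as $t\to\infty$.

**Assumption 2 (Proportional influence).** There is a *profile* $c=(c_1,\dots,c_h)$ such that

$$
\sum_{e\ni i,\;|e|=k+1}|a_e|=c_k\delta_i\qquad\text{for all }i\text{ and }k.
$$

**Remark 1.** For $h=2$, nonnegative weights and $c=(1,\alpha)/(1+\alpha)$, this is the model of [7] with fully symmetric tensors. The paper [7] requires symmetry only in the last two indices. Theorems 1 and 2 use full symmetry. The hardness in Theorem 4 passes automatically to the larger class.

By (1), Assumption 2 gives

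$$
(k+1)|H_k(s)|\le c_k\sum_i\delta_i|s_i|^{k+1}. \tag{4}
$$

In particular $0\le\lambda(\mathcal G)\le c_1$, where the first inequality holds because the trace is zero.

The **decision threshold** is

$$
\pi_d(\mathcal G)=\inf\{\pi>0:\ \text{(3) has an equilibrium }x\neq0\}.
$$

We compare it with constants that depend only on $\psi$, $c$ and a number $\lambda$. Set

$$
p_\lambda(r)=\lambda r+\sum_{k\ge2}c_kr^k,\qquad p=p_{c_1},\qquad P(r)=\int_0^rp,\qquad\Phi(r)=\int_0^r\psi^{-1},
$$

and define

$$
\pi_1^*(\lambda)=\inf_{0<r<1}\frac{\psi^{-1}(r)}{p_\lambda(r)},\qquad \pi_1^*=\pi_1^*(c_1),\qquad \pi_M=\inf_{0<r<1}\frac{\Phi(r)}{P(r)}. \tag{5}
$$

Since $\psi'\le1$, we have $\Phi''\ge1$ and $1\le\pi_1^*\le\pi_M$. For $h=2$ and $c_2>0$, the constant $\pi_1^*$ is the saddle-node value of [7].

**Assumption 3 (Discontinuous onset).** $c_1\pi_1^*<1$.

This holds if $c_1=0$. It also holds if $c_2>0$, because $p(\psi(t))=c_1t+c_2t^2+o(t^2)$.

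A *coalition* is a nonzero vector $z\in\{0,\pm1\}^n$, that is, a set of agents with a side assigned to each. Define its coherence at order $k$, and the **frustration** of $\mathcal G$, by

$$
\gamma_k(z)=\frac{(k+1)H_k(z)}{c_k\|z\|^2},\qquad \beta(\mathcal G)=\min_z\ \max_{k:\,c_k>0}\big(1-\gamma_k(z)\big). \tag{6}
$$

By (4), $\beta\ge0$. A single agent shows that $\beta\le1$. If $z$ includes all agents, then $1-\gamma_k(z)$ is twice the weighted fraction of $k$-interactions with $a_ez_e<0$. Also, $\beta=0$ exactly when some connected component is *structurally balanced*, meaning that it admits signs $z$ with $a_ez_e>0$ on all its hyperedges.

## IV. Bounds and Complexity of the Decision Threshold

For $h=1$, it is shown in [3] that $\pi_d=1/\lambda(\mathcal G)$. For equal degrees, [3, Proposition 1] also gives $\pi_d\le1/\max_z\gamma_1(z)$, with the maximum over $z\in\{\pm1\}^n$. For cooperative hypernetworks with $h=2$, [7] gives $\pi_d=\pi_1^*$. We now treat signed hypernetworks of any order.

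### A. The equilibrium at the origin

We use the energy $E(s)=\sum_i\delta_i\Phi(s_i)-\pi H(s)$ on $(-1,1)^n$, as in [18].

**Lemma 1.** *Suppose Assumption 1 holds.*

*(i) If the origin is the only equilibrium of (3), it is globally asymptotically stable.*

*(ii) If $E$ takes a negative value, (3) has a nontrivial equilibrium.*

*(iii) Every equilibrium $x$, with $s=\psi(x)$, satisfies*

$$
\sum_i\delta_ix_is_i=\pi\sum_k(k+1)H_k(s). \tag{7}
$$

*Proof.* Trajectories are bounded because $|\partial_iH|\le\delta_i$. Along them,

$$
\frac{d}{dt}E(\psi(x))=-\sum_i\psi'(x_i)\dot x_i^2 .
$$

By LaSalle's principle, every trajectory approaches the set of equilibria. Since $E(0)=0$, this proves (ii).

In case (i), every nonzero trajectory tends to the origin with strictly decreasing energy. Hence $E\circ\psi$ is a positive definite Lyapunov function. For (iii), multiply the $i$th equilibrium equation by $s_i$ and sum. ∎

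Thus the origin is globally asymptotically stable for all $\pi<\pi_d$. Its Jacobian is $-\Delta+\pi A^{(2)}$, so it is locally asymptotically stable for $\pi<\pi_1:=1/\lambda(\mathcal G)$, with $1/0=\infty$.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold, and let $\lambda=\lambda(\mathcal G)$. Then*

$$
\pi_1^*\le\pi_1^*(\lambda)\le\pi_d(\mathcal G)\le1/\lambda .
$$

*Proof.* The first inequality follows from $\lambda\le c_1$. Let $x\ne0$ be an equilibrium and put $r_i=|\psi(x_i)|$. Use $2H_1(s)\le\lambda\|s\|^2$, together with (4) for $k\ge2$, in (7). This gives

$$
\pi_1^*(\lambda)\sum_i\delta_ir_ip_\lambda(r_i)\le\sum_i\delta_ir_i\psi^{-1}(r_i)\le\pi\sum_i\delta_ir_ip_\lambda(r_i),
$$

which proves the second inequality.

If $\pi\lambda>1$ and $\xi$ is an eigenvector for $\lambda$, then $E(t\xi)=\frac12(1-\pi\lambda)t^2\|\xi\|^2+o(t^2)$ is negative for small $t$. Lemma 1(ii) gives the third inequality. ∎

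### B. The role of frustration

**Theorem 2.** *Suppose Assumptions 1 and 2 hold.*

*(i) $\pi_d(\mathcal G)\le\pi_M/(1-\beta(\mathcal G))$. If $\beta(\mathcal G)=0$, then $\pi_d(\mathcal G)=\pi_1^*$.*

*(ii) If Assumption 3 also holds, then $\pi_M>\pi_1^*$ and*

$$
\pi_d(\mathcal G)\ge\pi_1^*+C\beta(\mathcal G),
$$

*where $C>0$ depends only on $\psi$ and $c$.*

*Proof.* (i) Let $z$ attain the minimum in (6). For $0<r<1$,

$$
E(rz)\le\|z\|^2\big(\Phi(r)-\pi(1-\beta)P(r)\big).
$$

If $\pi(1-\beta)>\pi_M$, this is negative for some $r$, and Lemma 1(ii) applies.

If $\beta=0$, then $a_ez_e=|a_e|$ for every hyperedge that meets the support of $z$. Hence, for each $t>0$, the point $tz$ is an equilibrium at effort $t/p(\psi(t))$. So $\pi_d\le\pi_1^*$, and Theorem 1 gives equality.

(ii) Put $\sigma=(1-c_1\pi_1^*)/2$ and $\tau=\sigma/\pi_1^*$. Both lie in $(0,1/2]$. Since $\psi^{-1}(r)\ge r$ and $p(r)\le c_1r+r^2$,

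$$
\psi^{-1}(r)-\pi_1^*p(r)\ge
\begin{cases}\sigma r,&0\le r\le\tau,\\0,&\tau<r<1.\end{cases} \tag{8}
$$

Integration gives $\Phi(r)-\pi_1^*P(r)\ge\frac12\sigma\tau^2r^2\ge\sigma\tau^2P(r)$. Therefore $\pi_M\ge\pi_1^*+\sigma\tau^2$.

Let $c_{\min}$ be the smallest positive $c_k$, and set

$$
C=\frac{c_{\min}\,\sigma\,\tau^{h+1}}{20(h+1)} .
$$

Let $x\ne0$ be an equilibrium at effort $\pi=\pi_1^*+\eta$, where $\eta\ge0$ by Theorem 1. We show that $C\beta\le\eta$. This is immediate if $\eta>\sigma/2$, so assume $\eta\le\sigma/2$.

Write $s=\psi(x)$, $r_i=|s_i|$, and

$$
D_e=\sum_{i\in e}r_i^{|e|}-|e|\operatorname{sign}(a_e)s_e\ \ge0 .
$$

By Assumption 2, identity (7) can be rewritten as

$$
\sum_i\delta_ir_i\big(\psi^{-1}(r_i)-\pi_1^*p(r_i)\big)+\pi\sum_e|a_e|D_e=\eta\sum_i\delta_ir_ip(r_i).
$$

Let $S=\{i:r_i>\tau\}$, and let $z$ equal $\operatorname{sign}(s)$ on $S$ and $0$ elsewhere. Using (8), $p(r)\le r$ and $\pi\ge1$, we obtain

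$$
\frac\sigma2\sum_{i\notin S}\delta_ir_i^2+\sum_e|a_e|D_e\le\eta\|z\|^2. \tag{9}
$$

In particular $z\ne0$.

Call $e$ *bad* if it meets $S$ and $a_ez_e\ne|a_e|$. A bad hyperedge is of at least one of three kinds.

1. It lies in $S$ and $a_ez_e<0$. Then $D_e\ge\tau^{h+1}$.
2. It contains an agent $j$ with $r_j\le\tau/2$. Then (1), applied to $j$ and a member of $e\cap S$, gives $D_e\ge\tau^{h+1}/4$.
3. It contains an agent $j$ with $\tau/2<r_j\le\tau$. By (9), such agents have total degree at most $8\eta\|z\|^2/(\sigma\tau^2)$.

By (9), the total absolute weight $W$ of the bad hyperedges satisfies

$$
W\le\Big(\frac4{\tau^{h+1}}+\frac8{\sigma\tau^2}\Big)\eta\|z\|^2\le\frac{10\,\eta\|z\|^2}{\sigma\tau^{h+1}} .
$$

Finally,

$$
c_k\|z\|^2\big(1-\gamma_k(z)\big)=\sum_{|e|=k+1}\big(|e\cap S|\,|a_e|-|e|\,a_ez_e\big)\le2(h+1)W,
$$

because only bad hyperedges contribute to the sum. Hence $C\beta\le\eta$. ∎

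**Remark 2.** The linear bound fails for graphs. A cycle of length $n$ with unit weights and one antagonistic edge has $\beta\ge1/n$ and $\pi_d-1=O(n^{-2})$. Under Assumption 3, the first term of (9) penalizes opinions of intermediate size, which rules out such slowly varying states.

### C. Sharpness of the frustration bounds

As $\beta\to0$, the two bounds in Theorem 2 tend to different limits. The next theorem shows that this gap cannot be closed.

**Theorem 3.** *Fix $\psi$ satisfying Assumption 1, a profile $c$, and $\varepsilon\in(0,1)$. Over all hypernetworks with profile $c$:*

*(i) $\displaystyle\sup\{\pi_d(\mathcal G):\beta(\mathcal G)\le\varepsilon\}=\frac{\pi_M}{1-\varepsilon}$.*

*The supremum is the same over connected hypernetworks in which antagonistic hyperedges carry at most a fraction $\varepsilon/2$ of the absolute weight of each order.*

*(ii) $\displaystyle\inf\{\pi_d(\mathcal G):\beta(\mathcal G)\ge\varepsilon\}\le\frac{\pi_1^*}{1-\varepsilon}$.*

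The proof needs two lemmas. The first shows that antagonistic ties can imitate weakened cooperative ties.

Let $\mathcal G$ be cooperative with profile $c$, and choose numbers $\theta_e\in[0,1]$. Define the weakened vector field, which keeps the original degrees:

$$
F_\pi(y)_l=-\delta_ly_l+\pi\sum_{e\ni l}\theta_ea_e\,\psi(y)_{e\setminus\{l\}} .
$$

Construct a signed hypernetwork $\mathcal G_m^\theta$ with agents $(l,\iota)$, where $1\le\iota\le m$. In each hyperedge $e$ of $\mathcal G$, fix two members $i=i(e)$ and $j=j(e)$. Give the hyperedge $\{(l,\iota_l):l\in e\}$ the weight

$$
a_e\,(\theta_e+B_{\iota_i\iota_j})\,m^{1-|e|}.
$$

Since $|\theta_e+B_{\iota\iota'}|=1+\theta_eB_{\iota\iota'}$ and $B\mathbf 1=0$, the agent $(l,\iota)$ has degree $\delta_l$, and the profile is still $c$. A fraction $(1-\theta_e)/2$ of the weight over $e$ is antagonistic.

If $s_l\in\mathbb R^m$ is the block of agent $l$ and $\bar s_l$ is its mean, the polynomial of $\mathcal G_m^\theta$ is

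$$
m\sum_ea_e\Big(\theta_e\,\bar s_e+\frac{s_i^TBs_j}{m^2}\,\bar s_{e\setminus\{i,j\}}\Big). \tag{10}
$$

**Lemma 2.** *Suppose that for some $\bar\pi,\kappa>0$,*

$$
|F_\pi(y)|\ge\kappa|y|\qquad\text{for all }0<\pi\le\bar\pi,\ y\in[-\bar\pi,\bar\pi]^n. \tag{11}
$$

*Then $\pi_d(\mathcal G_m^\theta)\ge\bar\pi$ for all large $m$.*

*Proof.* Write $|x|_m=|x|/\sqrt m$. The constants $K_1,K_2$ below do not depend on $m$ or on $\pi\le\bar\pi$.

Let $x$ be an equilibrium of $\mathcal G_m^\theta$ and $s=\psi(x)$. By (10), $x_{l,\iota}=y_l+\xi_{l,\iota}$, where

$$
y_l=\frac\pi{\delta_l}\sum_{e\ni l}\theta_ea_e\,\bar s_{e\setminus\{l\}}\in[-\bar\pi,\bar\pi]
$$

and $\xi$ comes from the terms containing $B$. The norm of $B/m$ is $\sqrt{2/m}$, and $|s_{l,\iota}|\le\min\{1,|x_{l,\iota}|\}$. Therefore $|\xi|_m\le K_1m^{-1/2}|x|_m$.

Since $\psi$ is $1$-Lipschitz, $|\bar s-\psi(y)|\le|\xi|_m$. The definition of $y$ then gives $|F_\pi(y)|\le K_2|\xi|_m$. By (11),

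$$
|x|_m\le|y|+|\xi|_m\le(1+K_2/\kappa)K_1m^{-1/2}|x|_m .
$$

For large $m$ this forces $x=0$. ∎

Next, let $\mathcal G^0$ have $h+1$ agents, and give every set of $k+1$ of them the weight $c_k/\binom hk$. It has unit degrees and profile $c$. Denote its polynomial by $H^0$, and put $\Phi^0(v)=\sum_i\Phi(v_i)$. By (4) and (5),

$$
\Phi^0(v)\ge\pi_M|H^0(v)|. \tag{12}
$$

We couple copies of $\mathcal G^0$ along a chain. Let $w$ be even, and large enough that $N:=\lfloor w^2/(32h\pi_M)\rfloor\ge w$. Place $h+1$ agents at each position $u\in\{2-w,\dots,N\}$, and denote their joint state by $s_u$. For $b=1,\dots,N$ put

$$
W_b=\{b-w+1,\dots,b\},\qquad v_b=\frac1w\sum_{u\in W_b}s_u,\qquad\nu_b=N+1-b .
$$

The *chain* is the hypernetwork with polynomial $\sum_{b=1}^N\nu_bH^0(v_b)$. It is cooperative and connected and has profile $c$. The agents at position $u$ have degree $w^{-1}\sum_{b:\,u\in W_b}\nu_b$.

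**Lemma 3.** *Let $0<\theta\le1$. In the chain, set $\theta_e=0$ if $e$ meets a position $u\le0$, and $\theta_e=\theta$ otherwise. Then (11) holds with $\bar\pi=\pi_M/\theta$ and some $\kappa>0$.*

*Proof.* At positions $u\le0$ the weakened field is $-\delta_ly_l$, and these agents do not affect the others. It therefore suffices to treat positions $1,\dots,N$.

Put $s_u=\psi(y_u)$ for $u\ge1$ and $s_u=0$ for all $u\le0$. On positions $1,\dots,N$, the weakened field is $-\nabla\mathcal F(s)$, where

$$
\mathcal F(s)=\sum_{b=1}^N\nu_bf_b(s),\qquad f_b(s)=\frac1w\sum_{u\in W_b}\Phi^0(s_u)-\pi\theta H^0(v_b).
$$

Define the total variance in the windows,

$$
\Gamma=\sum_{b=1}^N\frac1w\sum_{u\in W_b}|s_u-v_b|^2=\frac1{w^2}\sum_{b=1}^N\ \sum_{\substack{u,u'\in W_b\\u'<u}}|s_u-s_{u'}|^2 .
$$

From $\Phi''\ge1$, $\pi\theta\le\pi_M$ and (12), we get $\sum_bf_b(s)\ge\Gamma/2$.

Consider the shifted state $s'_u=s_{u-1}$. Then $f_1(s')=0$, and $f_b(s')=f_{b-1}(s)$ for $b\ge2$. Hence $\mathcal F(s)-\mathcal F(s')=\sum_bf_b(s)$. The shift changes $v_b$ by $(s_{b-w}-s_b)/w$. Put

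$$
Q_j=\sum_{u=1}^N\nu_u|s_u-s_{u-j}|^2 .
$$

Convexity of $\Phi^0$ and the bound (2) for $H^0$ give

$$
\frac\Gamma2\le\mathcal F(s)-\mathcal F(s')\le\nabla\mathcal F(s)^T(s-s')+\frac{h\pi_M}{2w^2}\,Q_w . \tag{13}
$$

It remains to bound $Q_w$. For $1\le u\le N$ and $1\le j<w$, the pair $\{u-j,u\}$ lies in $\min\{\nu_u,w-j\}\ge\nu_u(w-j)/N$ windows. Thus

$$
\sum_{j=1}^{w-1}(w-j)Q_j\le Nw^2\,\Gamma. \tag{14}
$$

Since $\nu$ is decreasing, $Q_w\le2Q_j+2Q_{w-j}$. Multiply this by $\min\{j,w-j\}$ and sum over $j$. The multipliers sum to $w^2/4$, so (14) gives $Q_w\le16N\Gamma$. By the choice of $N$, the last term of (13) is at most $\Gamma/4$. Therefore

$$
\Gamma\le8\,|\nabla\mathcal F(s)|\,|s| .
$$

The quadratic form $Q_1$ is positive definite because $s_0=0$. So (14) gives $\Gamma\ge\kappa_0|s|^2$, with $\kappa_0>0$ independent of $\pi$. Hence $|\nabla\mathcal F(s)|\ge\kappa_0|s|/8$. Finally, $|\psi(t)|\ge|t|\,\psi(\bar\pi)/\bar\pi$ for $|t|\le\bar\pi$, which proves (11). ∎

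*Proof of Theorem 3.* (i) The upper bound is Theorem 2(i). For the lower bound, fix $\theta\in(1-\varepsilon,1)$ and take $w$ so large that $1-\theta+2w/N\le\varepsilon$.

Hyperedges of the chain that meet a position $u\le0$ arise only from windows with $b<w$. In each order, they carry at most a fraction $\sum_{b<w}\nu_b/\sum_b\nu_b\le2w/N$ of the weight.

Lemmas 2 and 3 now give a connected hypernetwork with $\pi_d\ge\pi_M/\theta$. Its antagonistic fraction in each order is at most $(1-\theta+2w/N)/2\le\varepsilon/2$. The coalition $\mathbf 1$ shows that $\beta\le\varepsilon$. Let $\theta\downarrow1-\varepsilon$.

(ii) Apply construction (10) to $\mathcal G^0$, with all $\theta_e$ equal to some $\theta\in(0,1-\varepsilon)$. For any coalition $z$, by (1),

$$
|e|\,|\bar z_e|\le\sum_{l\in e}|z_l|_m^2,\qquad \frac{|z_i^TBz_j|}{m^2}\le\sqrt{\frac2m}\,\sum_{l\in e}|z_l|_m^2 .
$$

Hence $\gamma_k(z)\le\theta+(h+1)\sqrt{2/m}$, and $\beta\ge\varepsilon$ for large $m$. Since $B\mathbf 1=0$, each $t\mathbf 1$ with $t>0$ is an equilibrium at effort $t/(\theta p(\psi(t)))$. So $\pi_d\le\pi_1^*/\theta$. Let $\theta\uparrow1-\varepsilon$. ∎

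### D. Hardness of locating the threshold

We now show that the interval of Theorem 1 cannot be narrowed efficiently. The input is a hypernetwork with rational weights. The nonlinearity, the profile and the other parameters are fixed.

**Theorem 4.** *Fix $\psi$ satisfying Assumption 1, a rational profile $c$ with $0<c_1<1$, and a rational $\lambda\in(0,c_1]$. Let $0<\varepsilon<1/\lambda-\pi_1^*(\lambda)$. Consider hypernetworks with profile $c$, connected pairwise graph and $\lambda(\mathcal G)=\lambda$. It is NP-hard to distinguish the following two cases.*

*(a) For every $\pi\ge\pi_1^*(\lambda)+\varepsilon$, there is an equilibrium $tz$ with $t>0$ and $z\in\{\pm1\}^n$. For almost every such $\pi<1/\lambda$, both this equilibrium and the origin are locally asymptotically stable.*

*(b) The origin is globally asymptotically stable for every $\pi\le1/\lambda$.*

*If $\lambda=c_1$, one may also require that all pairwise interactions are cooperative, and that $\beta(\mathcal G)\le\varepsilon$ in case (a).*

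When $c_2>0$, the expansion after Assumption 3 shows that $\pi_1^*(\lambda)<1/\lambda$, so admissible values of $\varepsilon$ exist for every $\lambda$.

We first make the two questions of a projection game almost uncorrelated.

**Lemma 4.** *For all rational $\eta,\zeta\in(0,1)$ there are $L,R$ such that it is NP-hard to distinguish value $1$ from value at most $\zeta$, for games satisfying*

$$
\mathbb E[F(u)G(v)]\le\mathbb EF\;\mathbb EG+\eta\sqrt{\mathbb EF^2\;\mathbb EG^2}\qquad\text{for all real }F,G. \tag{15}
$$

*Proof.* Start with a game from the PCP theorem. After drawing $(u,v)$, independently with probability $1-\eta^2$, replace $u$ by a new question $*$, with $\phi_{*v}\equiv1$. Value $1$ is preserved. Value at most $1-\zeta_0$ becomes value at most $1-\eta^2\zeta_0$.

The operator $G\mapsto\mathbb E[G(v)\mid u]$ preserves constants and means. If $\mathbb EG=0$, the image of $G$ vanishes at $*$. By Jensen's inequality, this image has mean square at most $\eta^2\,\mathbb EG^2$.

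Now take a fixed power of the game, large enough that parallel repetition reduces the second value to at most $\zeta$. The conditional expectation operator becomes a tensor power. Splitting each factor into constants and mean-zero functions shows that its norm on mean-zero functions is still at most $\eta$. This is (15). ∎

For $S\subseteq\{1,\dots,R\}$, let $\phi_{uv}^{\oplus}(S)$ be the set of labels with an odd number of preimages in $S$. Its size has the parity of $|S|$.

**Lemma 5.** *Let $0<\rho<1$. Suppose a game satisfies (15) and has value at most $(1-\rho^2)\eta^6$. Let $f_u:\{\pm1\}^L\to[-1,1]$ and $g_v:\{\pm1\}^R\to[-1,1]$ be odd functions. Put $X^2=\mathbb E\|f_u\|_2^2$ and $Y^2=\mathbb E\|g_v\|_2^2$, with $X,Y\ge0$. Then*

$$
T:=\mathbb E_{u,v}\sum_S\rho^{|S|}\,\big|\hat f_u(\phi_{uv}^\oplus(S))\big|\,\hat g_v(S)^2\ \le\ \eta\,(X^2+Y^2).
$$

*Proof.* Suppose first that $Y\le\eta$. By Parseval's identity, (15) and $\|g_v\|_2\le1$,

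$$
T\le\mathbb E\big[\|f_u\|_2\,\|g_v\|_2^2\big]\le XY^2+\eta XY\le2\eta XY\le\eta(X^2+Y^2).
$$

For $Y>\eta$ we use Håstad's decoding [14]. Each $u$ chooses a set $S'$ with probability $\hat f_u(S')^2$, and then a uniform label in $S'$. Each $v$ does the same with $g_v$. Any remaining probability is assigned to an arbitrary label.

If $v$ chooses $S$ and $u$ chooses $\phi^\oplus_{uv}(S)$, the constraint holds with probability at least $1/|S|$. Also $|S|\rho^{2|S|}\le1/(1-\rho^2)$. The Cauchy–Schwarz inequality and the bound on the value give

$$
T^2\le\frac1{1-\rho^2}\,\mathbb E\sum_{|S|\text{ odd}}\frac{\hat f_u(\phi_{uv}^\oplus(S))^2\,\hat g_v(S)^2}{|S|}\le\eta^6 .
$$

Hence $T\le\eta^3\le\eta Y^2$. ∎

*Proof of Theorem 4.* Choose a rational $\rho\in[1/2,1)$ with $1-\rho\le\varepsilon$ and $\pi_1^*(\lambda)/\rho<\pi_1^*(\lambda)+\varepsilon$. Put

$$
\kappa=(1-\rho)\lambda,\qquad\eta=\kappa/6,\qquad\zeta=(1-\rho^2)\eta^6 .
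$$

Choose a power of two $m\ge4$ with $2m\ge h+1$ and $c_1\sqrt{2/m}\le\lambda/2$. Take a game from Lemma 4, and discard questions of probability zero.

*Step 1: agents.* Let $\Omega$ be the disjoint union of $U\times\{\pm1\}^L$ and $V\times\{\pm1\}^R$. Give it the probability vector

$$
\omega(u,y)=\tfrac13\Pr(u)\,2^{-L},\qquad\omega(v,y)=\tfrac23\Pr(v)\,2^{-R}.
$$

The agents are the elements of $\Omega\times\{1,\dots,2m\}$, and the last coordinate is called the layer. Their degrees will be $\delta=\omega/(2m)$.

A state $s$ consists of one *table*, a function of $y$, for each question and each layer. Let $s^o$ be the state obtained by replacing every table by its odd part. The map $s\mapsto s^o$ is an orthogonal projection for $\|\cdot\|$, and it annihilates constants.

*Step 2: pairwise interactions.* Define

$$
M_0=\frac1m\begin{bmatrix}0&J\\J&0\end{bmatrix},\qquad M_1=\frac1m\begin{bmatrix}0&B\\B&0\end{bmatrix},\qquad M_\pm=M_0\pm M_1,\qquad\Pi=\mathbf 1\omega^T .
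$$

The matrices $M_\pm$ are symmetric and stochastic, with zero diagonals and disjoint supports. Set

$$
\begin{aligned}
\Delta^{-1}A^{(2)}&=\Big(\big(\tfrac{c_1+\lambda}2-\kappa\big)I+\kappa\Pi\Big)\otimes M_+-\tfrac{c_1-\lambda}2\,I\otimes M_-\\
&=\big((\lambda-\kappa)I+\kappa\Pi\big)\otimes M_0+\big((c_1-\kappa)I+\kappa\Pi\big)\otimes M_1 .
\end{aligned}
$$

By the first expression, $A^{(2)}$ is symmetric with zero diagonal and absolute row sums $c_1\delta_i$. It is nonnegative if $\lambda=c_1$.

We have $M_0M_1=M_1M_0=0$. The nonzero eigenvalues of $M_0$ are $\pm1$, both simple, and $M_1$ has norm $\sqrt{2/m}<1$. Thus the eigenvalue $1$ of $M_+$ is simple, and the graph of $M_+$ is connected. Since $\Pi$ has positive entries, the pairwise graph is connected too.

By the second expression, the constant vector has eigenvalue $\lambda$. States that have mean zero and do not depend on the layer have eigenvalue $\lambda-\kappa$. All other eigenvalues are at most $c_1\sqrt{2/m}\le\lambda-\kappa$. Hence $\lambda(\mathcal G)=\lambda$ and

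$$
s^TA^{(2)}s\le\lambda\|s\|^2-\kappa\|s^o\|^2 . \tag{16}
$$

*Step 3: higher-order interactions.* For $\mu\in\{\pm1\}^R$ let

$$
q(\mu)=\frac12\Big(\prod_{l=1}^R\frac{1+\rho\mu_l}2-\prod_{l=1}^R\frac{1-\rho\mu_l}2\Big),\qquad Z=\sum_\mu|q(\mu)| .
$$

The sum $\sum_\mu q(\mu)\mu_S$ equals $\rho^{|S|}$ for odd $|S|$ and $0$ otherwise. In particular $\rho\le Z\le1$.

For each $k\in\{2,\dots,h\}$, draw a random set $e$ of $k+1$ agents as follows.

1. Draw independently a pair $(u,v)$ from the game, a vector $\mu$ with law $|q|/Z$, and a uniform tuple of distinct layers $\iota_1,\dots,\iota_{k+1}$.
2. Independently, round $(k+1)/3$ at random to an adjacent integer $j$, with $\mathbb Ej=(k+1)/3$. Then $1\le j\le k-1$.
3. Draw $y^1,\dots,y^j\in\{\pm1\}^L$ and $y^{j+1},\dots,y^{k+1}\in\{\pm1\}^R$ uniformly, subject to the coordinatewise identity
$$
\prod_{l\le j}(y^l\circ\phi_{uv})\prod_{l>j}y^l=\mu .
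$$
4. Slot $l$ of $e$ is the agent $(u,y^l,\iota_l)$ for $l\le j$, and $(v,y^l,\iota_l)$ for $l>j$.

The set $e$ determines $\mu$. Give it the weight

$$
a_e=\frac{c_k}{k+1}\Pr(e)\operatorname{sign}q(\mu).
$$

At least two slots belong to $v$. Hence each single $y^l$ is uniform, conditionally on $u$, $v$, $j$, $\mu$ and the layers. It follows that $\Pr(i\in e)=(k+1)\delta_i$ for each agent $i$. So the degrees are as claimed, and Assumption 2 holds with profile $c$. Since $L$, $R$, $m$ and $h$ are constants, the construction takes polynomial time.

Let $f^l$ be the table of $s$ read in slot $l$. Solve the identity in item 3 for $y^{k+1}$, expand $f^{k+1}$ in its Fourier series, and average over the other vectors and $\mu$. This gives

$$
(k+1)H_k(s)=\frac{c_k}Z\,\mathbb E\sum_{|S|\text{ odd}}\rho^{|S|}\prod_{l\le j}\hat f^l\big(\phi_{uv}^\oplus(S)\big)\prod_{l>j}\hat f^l(S). \tag{17}
$$

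Only the odd parts of the tables appear.

*Step 4: value at most $\zeta$ implies (b).* Let $s\in[-1,1]^n$. In (17), keep the slots $1$, $k$ and $k+1$, and bound the other factors by $1$ in absolute value. Use

$$
|\hat f^k(S)\hat f^{k+1}(S)|\le\tfrac12\big(\hat f^k(S)^2+\hat f^{k+1}(S)^2\big).
$$

For fixed layers, Lemma 5 applies to the odd parts of the tables. After averaging over layers, $\frac13\mathbb EX^2+\frac23\mathbb EY^2=\|s^o\|^2$. Since $Z\ge1/2$,

$$
\sum_{k\ge2}(k+1)H_k(s)\le\frac{3\eta}Z\|s^o\|^2\le\kappa\|s^o\|^2 .
$$

Together with (7) and (16), this shows that every equilibrium satisfies $\sum_i\delta_ix_is_i\le\pi\lambda\|s\|^2$. If $x\neq0$, strict concavity of $\psi$ gives $\sum_i\delta_ix_is_i>\|s\|^2$, and so $\pi>1/\lambda$. Lemma 1(i) now gives (b).

*Step 5: value $1$ implies existence in (a).* Let $\ell$ satisfy all constraints, and put

$$
z_{(u,y,\iota)}=y_{\ell(u)},\qquad z_{(v,y,\iota)}=y_{\ell(v)} .
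$$

This state has mean zero and does not depend on the layer. By Step 2, $A^{(2)}z=\rho\lambda\,\Delta z$.

A hyperedge from Step 3 has $z_e=\mu_{\ell(v)}$. Conditionally on $u$, $v$ and the agent in any one slot, the mean of $\mu_{\ell(v)}\operatorname{sign}q(\mu)$ is $\theta:=\rho/Z\ge\rho$. Therefore

$$
\nabla H(rz)=\tilde p(r)\,\Delta z,\qquad\tilde p(r)=\rho\lambda r+\theta\sum_{k\ge2}c_kr^k\ \ge\ \rho\,p_\lambda(r)\quad(r\ge0).
$$

If $\lambda=c_1$, the same identities give $\gamma_k(z)\ge\rho$ for every order present, and hence $\beta\le\varepsilon$.

The point $tz$, with $t>0$, is an equilibrium exactly when $\pi=\varphi(t):=t/\tilde p(\psi(t))$. We have $\inf\varphi\le\pi_1^*(\lambda)/\rho$, and $\varphi(t)\to\infty$ as $t\to\infty$. Thus, for every $\pi\ge\pi_1^*(\lambda)+\varepsilon$, this equation has a largest solution $t$, and $\varphi'(t)\ge0$.

*Step 6: stability in (a).* By Sard's theorem, $\varphi'(t)>0$ for almost every such $\pi$. With $r=\psi(t)$, this says that $\pi\psi'(t)\tilde p'(r)<1$.

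Differentiate (17) twice at $rz$ in a direction $\xi$. We obtain one term for each ordered pair of distinct slots, with $\xi$ in those two slots and $rz$ in all the others. Each table of $z$ has a single nonzero Fourier coefficient, equal to $1$.

If some slot of $v$ holds $z$, only $S=\{\ell(v)\}$ contributes. Otherwise the two chosen slots both belong to $v$, and the Cauchy–Schwarz inequality applies to the sum over $S$. In both cases that sum is at most $\rho r^{k-1}n_ln_{l'}$, where $n_l$ is the $L^2$ norm of the table of $\xi^o$ in slot $l$. Moreover,

$$
\mathbb E\sum_{l\ne l'}n_ln_{l'}\le k\,\mathbb E\sum_ln_l^2=k(k+1)\|\xi^o\|^2 .
$$

Hence $\xi^T\nabla^2H_k(rz)\xi\le\theta kc_kr^{k-1}\|\xi^o\|^2$ for $k\ge2$. Adding (16) gives

$$
\xi^T\nabla^2H(rz)\xi\le\lambda\big(\|\xi\|^2-\|\xi^o\|^2\big)+\tilde p'(r)\|\xi^o\|^2 .
$$

For $\pi<1/\lambda$, the symmetric Jacobian $-\Delta+\pi\psi'(t)\nabla^2H(rz)$ is therefore negative definite. So is the Jacobian at the origin. This proves (a). ∎

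An algorithm has *ratio* $K\ge1$ if it always returns a number in $[\pi_d,K\pi_d]$.

**Corollary 1.** *Fix $\psi$ and $c$ as in Theorem 4, and assume $\mathrm P\ne\mathrm{NP}$.*

*(i) Fix a rational $\lambda\in(0,c_1]$. On hypernetworks with profile $c$ and $\lambda(\mathcal G)=\lambda$, the best constant ratio attainable in polynomial time is exactly $1/(\lambda\pi_1^*(\lambda))$. It is attained by returning $1/\lambda$.*

*(ii) On all hypernetworks with profile $c$, no constant ratio is attainable in polynomial time.*

*Proof.* Theorem 1 shows that returning $1/\lambda$ attains the ratio in (i). An algorithm with a smaller ratio would return less than $1/\lambda$ in case (a) of Theorem 4, for small $\varepsilon$. In case (b) it would return at least $1/\lambda$, so it would distinguish the two cases.

For (ii), note that $\pi_1^*(\lambda)\le\pi_1^*(0)<\infty$. Hence the ratio in (i) tends to infinity as $\lambda\to0$. ∎

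**Remark 3.** Under Assumption 3, Theorem 2 shows that $\pi_d=\pi_1^*$ exactly when some component is structurally balanced. This condition is a linear system over $\mathbb F_2$ for each component, so it can be tested in polynomial time. Theorem 4 with $\lambda=c_1$ shows that the problem becomes NP-hard as soon as a small tolerance above $\pi_1^*$ is allowed.

## V. Numerical Example

Take $\psi=\tanh$, so that $\Phi(r)=r\operatorname{artanh}r+\frac12\ln(1-r^2)$. The scalar minimizations in (5) give the following rounded values.

| Interactions | Profile $c$ | $\pi_1^*$ | $\pi_M$ | $1/c_1$ |
|---|---|---|---|---|
| Pairs only | $(1,0)$ | 1 | 1 | 1 |
| Pairs and triads, $\alpha=1$ | $(\frac12,\frac12)$ | 1.44 | 1.50 | 2 |
| Triads only | $(0,1)$ | 1.72 | 2.02 | $\infty$ |

The second row reproduces the bistability interval $(1.44,2)$ reported in [7]. By Theorem 3, an arbitrarily small fraction of antagonistic weight can remove all decisions up to about $1.50$. With cooperative pairs and signed triads, the threshold always lies between $1.44$ and $2$. By Theorem 4, it is NP-hard to distinguish $\pi_d\le1.45$ from $\pi_d=2$.

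The jump grows with the size of the groups. Suppose that only $h$-interactions are present, with $h\ge2$. Taking $r=1-1/h$ in (5) gives $\pi_1^*\le2\ln(2h)$, whereas $\Phi(r)\ge r^2/2$ gives $\pi_M\ge(h+1)/2$. Vanishing frustration can therefore raise the required effort from logarithmic to linear in $h$.

### A. An interpretation in the context of social networks

In the pairwise model, a nearly balanced community can sustain a decision at nearly the same effort as a balanced one. Once agents also deliberate in triads, the location of the conflict matters. Conflict that is spread evenly, as in the proof of Theorem 3(ii), has a cost proportional to its amount. In the chain of Theorem 3(i), conflict concentrated at one end keeps a small group undecided, and its indecision spreads to the whole community. The value $\pi_M$ is the effort above which a decision is guaranteed to exist for sufficiently small frustration, wherever the conflict lies.

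## VI. Conclusion

For undirected signed hypernetworks with identical nonlinearities and proportional influence, we found the exact worst-case decision threshold under a bound on the frustration. Under discontinuous onset, we also proved a linear lower bound of the optimal order. For rational parameters with both pairwise and higher-order interactions, the interval supplied by the pairwise eigenvalue gives the best approximation ratio attainable in polynomial time, unless P = NP.

The optimal constant $C$ in Theorem 2 remains open. Our extremal and hard instances are weighted, and we do not know whether the same bounds are sharp for unweighted hypernetworks of bounded degree. It would also be useful to find conditions on the pairwise graph under which the threshold can be computed efficiently.
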